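# Learning Polynomials and Kernel Spaces on Every Distribution with (almost) the Fewest Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many hidden neurons does a depth two network need in order to approximate, or learn, a function of norm $M$ to accuracy $\epsilon$, if nothing is assumed about the input distribution or the dimension? Random sampling of neurons gives $N=M^2/\epsilon^2$. Daniely improved this to $NR^2/d$ for $R$-bounded distributions on $\mathbb S^{d-1}$, which is again $N$ in the worst case.

We prove that for polynomials of degree $c\ge2$, the width that ReLU networks with biases need for approximation is $\Theta(N^{1-1/c})$, and that no continuous activation does better. Without biases, $\Omega(N)$ ReLU neurons are needed. For the space of a kernel $\sum_n b_n\langle x,y\rangle^n$ with regularly decaying coefficients, the width is $\max_n (Nb_n)^{1-1/n}$ up to logarithmic factors. SGD learns both classes on every distribution at these widths, up to logarithmic factors, from an initialization that uses only unlabeled examples.

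## 1 Introduction

A basic goal in the theory of neural networks is to learn a class of functions with a network that is not much larger than what is needed to express it. Daniely [7] achieved this for polynomials and kernel spaces, under an assumption on the inputs. A distribution on $\mathbb S^{d-1}$ is *$R$-bounded* if its second moment in every direction is at most $R^2/d$. Write
$$N=\frac{M^2}{\epsilon^2}.$$
On $R$-bounded distributions, SGD learns targets of norm $M$ to accuracy $\epsilon$ with $\tilde O(NR^2/d)$ hidden neurons. Later width bounds for memorization depend on the same quantity [3, 15].

One direction of constant variance, such as a nonzero mean, forces $R^2=\Omega(d)$. The bound then falls back to $N$, the Monte Carlo count that comes from sampling neurons independently [2]. Polynomials have explicit representations suited to such sampling [17], and low rank tensor approximation gives the same count [9, 10]. To our knowledge, nothing better is known for all distributions and dimensions. Stratified sampling improves the exponent, but by an amount that vanishes as $d$ grows [16, 19, 21].

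We ask what the width really is when boundedness is dropped. The worst distributions turn out to be far from those that maximize $R$, and the answer is polynomially smaller than $N$.

**Polynomials.** Let $\mathcal P_c^M$ be the class of polynomials of degree at most $c$ whose coefficient vector has norm at most $M$. On every distribution and in every dimension, each of them is within $\epsilon$ in $L^2$ of a ReLU network with $O(N^{1-1/c})$ neurons. This is tight for every continuous activation. Equivalently, the worst case error with $q$ neurons is
$$\Theta\left(M\,q^{-\frac12-\frac1{2(c-1)}}\right).$$
For instance, quadratics need $\Theta(M/\epsilon)$ neurons. The biases are essential: ReLU networks without them, which are the networks of [7], need $\Omega(N)$ neurons for the single function $Mx_1^2$.

**Bounded distributions.** For $d\ge N^{1/c}$, the worst case width over $R$-bounded distributions is $\Theta(1+\min\{NR^2/d,\,N^{1-1/c}\})$. So the bound of [7] is sharp, including its dependence on $\epsilon$, exactly until $R^2/d$ reaches $N^{-1/c}$. For smooth activations we determine the worst case width for every second moment matrix.

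**Learning.** For $c\ge3$, SGD on a ReLU network with $O(N^{1-1/c})$ neurons learns $\mathcal P^M_c$ on every distribution in $O(N\log N)$ steps. For $c=2$ we lose a logarithm in the width. Apart from the biases, the algorithm differs from that of [7] only in its initialization, which uses the principal components of an unlabeled sample.

Data dependent random features [1] cannot achieve this if only the output layer is trained. Indeed, on the uniform distribution over $m<N/2$ standard basis vectors, the functions $Mx_i^2$ are orthogonal with squared norm $M^2/m$. A linear space that approximates all of them has dimension above $m/2$.

**Kernel spaces.** For the ball of radius $M$ in the space of the kernel $\sum_n b_n\langle x,y\rangle^n$, the worst case width is $\tilde\Theta(\max_n(Nb_n)^{1-1/n})$, under a regularity condition on the coefficients. SGD attains it. For the neural tangent kernel of the ReLU this is $\tilde\Theta(N)$. For that of the error function it is $Ne^{-\Theta(\sqrt{\log N})}$.

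**Technical contribution.** Following [7, 11], we linearize the network into features $1[\langle w,x\rangle+b>0]\langle v,x\rangle$. The variance bound of [7] sees the distribution only through the linear factor $\langle v,x\rangle$. In each monomial we are free to choose which variable serves as that factor, and we choose the principal coordinate with the smallest second moment.

Unless the monomial involves only the top $r$ principal coordinates, this moment is at most $1/r$. So $N/r$ neurons handle all such monomials together. What is left is a polynomial in $r$ variables, which is a sum of $O(r^{c-1})$ products of linear forms (cf. [4]). Balancing the two costs gives $r=N^{1/c}$.

For smooth activations this is the whole upper bound. A bounded number of ReLUs cannot compute a product, however, and sampling them independently would cost $N$ again. Our main construction splits the top $r$ coordinates into dyadic scales. At each scale it uses a set of directions that reproduces polynomials exactly, with many parallel neurons along each direction. The only error comes from discretizing the biases.

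The construction borrows products of random sign projections from [14], orthogonal features from [23], and stratification from [16, 19]. The lower bounds count sign patterns, as Maiorov [18] does in fixed dimension. We also mention two related results on quadratic activations. Du and Lee [8] show that $\sqrt{2m}$ neurons make the training loss on $m$ examples free of spurious local minima. Ghorbani et al. [12] compute the risk at a given width for Gaussian inputs.

## 2 Preliminaries

### 2.1 Notation

Inputs lie in $\mathbb S^{d-1}$, and $\bar x=(x,1)$. We assume $N=M^2/\epsilon^2\ge2$. The letter $C$ denotes absolute constants that may change from line to line. The constants in our theorems may depend on the degree $c$ or on the kernel, but never on $d$ or on the distribution. A tilde hides powers of $\log N$.

For a distribution $\mathcal D$, let $\|f\|_{p,\mathcal D}$ be the $L^p(\mathcal D)$ norm. Let $\Sigma=\mathbb E\,xx^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>d$. The trace is $1$, so $\lambda_i\le1/i$. The distribution is $R$-bounded if $\lambda_1\le R^2/d$.

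For a tensor $A\in(\mathbb R^d)^{\otimes n}$, not necessarily symmetric, $\|A\|$ is the Frobenius norm and $A(x)=\langle A,x^{\otimes n}\rangle$. We write $A[x]\in(\mathbb R^d)^{\otimes(n-1)}$ for the contraction of the last slot of $A$ with $x$. If $A\in(\mathbb R^d)^{\otimes(n-1)}\otimes U$ and $v^\top\Sigma v\le\lambda$ for all unit $v\in U$, then
$$\mathbb E_x\|A[x]\|^2\le\lambda\|A\|^2.\tag{1}$$
By Cauchy–Schwarz, the polynomial $A(x)$ has coefficient norm at most $\sqrt{n!}\,\|A\|$.

### 2.2 Neural network learning

A network with $q$ neurons is a function $h(x)=\sum_{i=1}^qu_i\sigma(\langle w_i,\bar x\rangle)$. The last coordinate of $w_i\in\mathbb R^{d+1}$ is the bias. Unless stated otherwise, $\sigma$ is the ReLU. For a class $\mathcal F$, let $\operatorname{width}_\sigma(\mathcal F,\mathcal D)$ be the least $q\ge1$ such that every $f\in\mathcal F$ has a network $h$ with $q$ neurons and $\|f-h\|_{2,\mathcal D}\le\epsilon$.

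In learning problems $\mathcal D$ also includes a label $y$. The loss $\ell(\hat y,y)\ge0$ is convex and $1$-Lipschitz in $\hat y$. We write $\mathcal L_{\mathcal D}(h)=\mathbb E\,\ell(h(x),y)$ and $\mathcal L_{\mathcal D}(\mathcal F)=\inf_{f\in\mathcal F}\mathcal L_{\mathcal D}(f)$.

A *gate* is a pair $(w,a)\in\mathbb R^{d+1}\times\mathbb R$. We turn a list of gates into a network with zero output by the duplication scheme of [7].

> **Algorithm 1: Network training**
>
> **Input:** gates $(w_i,a_i)$, scale $B$, rate $\eta$, number of steps $T$, any batch size.
>
> 1. For each gate create two neurons with hidden weights $w_i$ and output weights $\pm Ba_i/\sqrt2$.
> 2. Run $T$ steps of SGD on all weights, with fresh batches and step size $\eta/B^2$. Use $\sigma'(t)=1[t>0]$ and any subgradient of $\ell$.
> 3. Return the network held at the start of a uniformly random step.

The gates are chosen by Algorithm 2, in Section 4.3. It reads $O(N)$ unlabeled examples.

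### 2.3 Kernel spaces

We consider kernels $k(x,y)=\sum_{n\ge0}b_n\langle x,y\rangle^n$ with $\sum_nb_n<\infty$, scaled so that $0\le b_n\le1$. The space $\mathcal H_k$ has norm
$$\|f\|_k^2=\min\Big\{\sum_n\frac{\|A_n\|^2}{b_n}\;:\;f(x)=\sum_nA_n(x)\text{ on }\mathbb S^{d-1}\Big\},\tag{2}$$
where $A_n$ has order $n$, and degrees with $b_n=0$ are omitted throughout. Its ball of radius $M$ is $\mathcal H^M_k$. Note that $\mathcal P_c^M\subseteq\mathcal H_k^M$ when $b_n=1[n\le c]$.

We call $k$ *regular* if there is a constant $\Gamma$ such that, for all large $m$,
$$\sup_{n>2m}n^{3/2}b_n\le\Gamma\max_{m<n\le2m}n^{3/2}b_n .$$
Polynomial kernels are regular, and so are the examples in Section 3.3.

### 2.4 Classical tools

**Random signs.** If $X$ is a polynomial of degree at most $p$ in independent uniform signs, then $\mathbb EX^4\le9^p(\mathbb EX^2)^2$. This is Bonami's lemma [20, Chapter 9]. If $X$ is a linear form in the signs, then $\mathbb Ee^{tX}\le e^{t^2\mathbb EX^2/2}$.

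**Warren's theorem** [22, 13]. If $m\ge P$, then $m$ real polynomials of degree at most $D$ in $P$ variables realize at most $(8eDm/P)^P$ sign vectors in $\{-1,0,1\}^m$. The weaker bound $(8eDm)^P$ therefore holds for all $m$ and $P$.

**The Funk–Hecke formula** [6, Chapter 1]. For a continuous $\phi$ and integers $n$ and $r\ge2$, there is a number $\gamma$ with the following property. For every harmonic homogeneous polynomial $Y$ of degree $n$ on $\mathbb R^r$ and every unit $w$, we have $\mathbb E\,\phi(\langle w,x\rangle)Y(x)=\gamma Y(w)$, where $x$ is uniform on $\mathbb S^{r-1}$.

## 3 Results

### 3.1 The width of polynomials

Fix an integer $c\ge2$. Every distribution is $\sqrt d$-bounded, so the first theorem covers all distributions.

**Theorem 1.** *Let $1\le R\le\sqrt d$ and $q_*=1+\min\{NR^2/d,\ N^{1-1/c}\}$.*

1. *Every $R$-bounded $\mathcal D$ satisfies $\operatorname{width}_{\rm ReLU}(\mathcal P^M_c,\mathcal D)=O(q_*)$.*
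2. *If $d\ge N^{1/c}$, some $R$-bounded $\mathcal D$ satisfies $\operatorname{width}_\sigma(\mathcal P^M_c,\mathcal D)=\Omega(q_*)$ for every continuous $\sigma$.*

The upper bound $NR^2/d$ is due to [7]. The next theorem identifies the part of the spectrum that governs the width.

**Theorem 2.** *Let $\Sigma\succeq0$ have trace $1$. Let $r_*$ be the largest $r\ge1$ with $r^{c-1}\le N\lambda_r$, or $0$ if there is none. Suppose that $\sigma$ is $C^\infty$ and is not a polynomial of degree less than $c$. Then the maximum of $\operatorname{width}_\sigma(\mathcal P_c^M,\mathcal D)$ over distributions with second moment $\Sigma$ is $\Theta((1+r_*)^{c-1})$. The lower bound holds for every continuous $\sigma$.*

For example, a spectrum $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$ gives width $\Theta(N^{(c-1)/(c-1+\alpha)})$ in high dimension.

Without biases, the saving in Theorem 1 disappears.

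**Theorem 3.** *For every $q$ there are $d$ and $\mathcal D$ such that every ReLU network $h$ with $q$ neurons and zero biases has $\|h-x_1^2\|_{1,\mathcal D}\ge1/(C\sqrt q)$.*

### 3.2 Learning polynomials with SGD

**Theorem 4.** *Given $d,M,\epsilon$, there are $B$, $\eta$ and $T=O(N\log N)$ such that, for every $\mathcal D$, Algorithm 1 with the gates of Algorithm 2 returns $h$ with*
$$\mathbb E\,\mathcal L_{\mathcal D}(h)\le\mathcal L_{\mathcal D}(\mathcal P^M_c)+\epsilon.$$
*The network has $O(N^{1-1/c})$ neurons if $c\ge3$, and $O(\sqrt N\log N)$ neurons if $c=2$.*

*For the absolute loss and large $d$, any algorithm with this guarantee that returns ReLU networks needs $\Omega(N^{1-1/c}/\log N)$ neurons.*

### 3.3 Kernel spaces

**Theorem 5.** *Fix a regular kernel $k$ and let $W_k(N)=1+\sup_{n\ge2}(Nb_n)^{1-1/n}$. Then*
$$\sup_{d,\mathcal D}\ \operatorname{width}_{\rm ReLU}(\mathcal H^M_k,\mathcal D)=\tilde\Theta(W_k(N)).$$
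*Theorem 4 holds for $\mathcal H^M_k$ with $T=N^{1+o(1)}$, with $\tilde O(W_k(N))$ neurons, and with the lower bound $\tilde\Omega(W_k(N))$.*

In particular, a regular kernel has width $N^{1-\Omega(1)}$ if and only if it is a polynomial. Here are three examples, with $t=\langle x,y\rangle$. The first two are the tangent kernels of the hidden layer, as studied in [7].

| Kernel | Coefficients | Worst case width |
|---|---|---|
| ReLU: $t(\pi-\arccos t)/2\pi$ | $\asymp n^{-3/2}$, $n$ even | $\tilde\Theta(N)$ |
| erf: $\frac4\pi t(9-4t^2)^{-1/2}$ | $\asymp n^{-1/2}(2/3)^n$, $n$ odd | $\tilde\Theta\big(Ne^{-2\sqrt{\ln(3/2)\ln N}}\big)$ |
| Gaussian: $e^{t-1}$ | $1/(e\,n!)$ | $Ne^{-(1+o(1))\sqrt{2\ln N\ln\ln N}}$ |

### 3.4 Open questions

Our initialization depends on the input distribution. Can SGD with small output weights find the principal subspaces by itself, and reach width $N^{1-1/c}$ from a data independent start? We also do not know the ReLU analogue of Theorem 2 for rapidly decaying spectra, or whether the logarithms in Theorem 4 are needed.

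## 4 Proofs

### 4.1 Reduction to linear learning over gates

A list of gates defines an embedding and, for $V=(v_i)_i$, a predictor:
$$\Psi(x)=\big(a_i1[\langle w_i,\bar x\rangle>0]\,\bar x\big)_i,\qquad f_V(x)=\langle V,\Psi(x)\rangle .$$
For $\Lambda\ge1$, call a random list *$\Lambda$-admissible* if $\|w_i\|,|a_i|\le\Lambda$ always, and for all $x$ and $\delta>0$,
$$\Pr\big(\exists i:\ |\langle w_i,\bar x\rangle|\le\delta\big)\le\Lambda\delta .$$
The next lemma is the lazy training reduction of [5, 7]. We prove it because our gates are not independent Gaussians.

**Lemma 6.** *Consider a $\Lambda$-admissible list of at most $q$ gates and a random $V$, jointly independent of the training examples.*

1. *Almost surely, $f_V$ is an $L^2(\mathcal D)$ limit of networks with $2q$ neurons.*
2. *Suppose that $\mathbb E\|V\|^2\le S^2$, and that $\mathbb E\|\Psi(x)\|^2\le F^2$ for all $x$. Let $\eta=S/(F\sqrt T)$ and $\delta>0$. If $B$ is large enough in terms of $q,\Lambda,S,F,T,\delta$, then the output of Algorithm 1 satisfies*
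$$\mathbb E\,\mathcal L_{\mathcal D}(h)\le\mathbb E\,\mathcal L_{\mathcal D}(f_V)+\frac{SF}{\sqrt T}+\delta.$$

*Proof.* The networks $\sum_i\frac{a_i}{\rho}\big(\sigma(\langle w_i+\rho v_i,\bar x\rangle)-\sigma(\langle w_i,\bar x\rangle)\big)$ are bounded uniformly in $\rho$. As $\rho\to0$ they converge to $f_V(x)$ wherever no $\langle w_i,\bar x\rangle$ vanishes. Almost surely this holds $\mathcal D$-almost everywhere, which proves part 1.

In part 2, $O(\cdot)$ may depend on $q,\Lambda,\eta,T$. Let $h_t$ be the network at step $t$. Denote its hidden weights by $W^t=(w^t_j)_j$ and its output weights by $u_j^t$, and let $g_j^t=1[\langle w_j^t,\bar x\rangle>0]$.

As long as $|u_j|\le2\Lambda B$ and $\|w_j\|\le2\Lambda$, a step moves $w_j$ by at most $3\eta\Lambda/B$ and $u_j$ by at most $3\eta\Lambda/B^2$. For $B\ge\max\{1,3\eta T\}$, induction shows that these bounds hold at all steps. Hence $g_j^t\ne g_j^1$ only if $|\langle w_j^1,\bar x\rangle|\le5\eta T\Lambda/B$. Let $\iota(x)$ be the indicator that this inequality holds for some $j$. By admissibility, $\mathbb E\,\iota(x)=O(1/B)$.

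Put
$$Y^t=B(W^t-W^1),\qquad\Phi_t(x)=\tfrac1B(u_j^tg_j^t\bar x)_j,\qquad Y^*=(V,-V)/\sqrt2 .$$
Then $\Phi_1=(\Psi,-\Psi)/\sqrt2$ and $f_V=\langle Y^*,\Phi_1\rangle$. The update is $Y^{t+1}=Y^t-\eta\nabla_t$, where $\nabla_t$ is the batch average of $\ell'(h_t(x),y)\Phi_t(x)$. Since $h_1=0$,
$$h_t(x)-\langle Y^t,\Phi_t(x)\rangle=\sum_j(u_j^tg_j^t-u_j^1g_j^1)\langle w_j^1,\bar x\rangle .$$
A summand is $O(B^{-2})$ if $g_j^t=g_j^1$, and $O(1)$ otherwise. So both this difference and $\|\Phi_t(x)-\Phi_1(x)\|$ are $O(1/B+\iota(x))$. By convexity,
$$\ell(h_t(x),y)-\ell(f_V(x),y)\le\ell'(h_t(x),y)\langle\Phi_t(x),Y^t-Y^*\rangle+O\big((1+\|V\|)(1/B+\iota(x))\big).$$
Telescoping $\|Y^t-Y^*\|^2$ gives $\sum_t\langle\nabla_t,Y^t-Y^*\rangle\le\frac{\|V\|^2}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|^2$. Average the previous inequality over the batch and over $t$, and take expectations. With Cauchy–Schwarz for the last term, we get
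$$\mathbb E\,\mathcal L_{\mathcal D}(h)-\mathbb E\,\mathcal L_{\mathcal D}(f_V)\le\frac{S^2}{2\eta T}+\frac{\eta F^2}2+O\Big(\frac{1+S}{\sqrt B}\Big).\qquad\square$$

### 4.2 Two kinds of gates

A list of $q$ *spherical gates* has independent uniform $w_i\in\mathbb S^d$ and $a_i=q^{-1/2}$. Up to the lengths of the $w_i$, this is the Gaussian initialization. The next lemma is the variance bound of [7], adapted to biases. We let $C_0\ge1$ be an absolute constant that is large enough for both lemmas of this section.

**Lemma 7.** *Let $G_n$, for $n\ge2$, be tensors of order $n$ with $\sum_nn^{3/2}\|G_n\|^2<\infty$. For $q$ spherical gates there is a random $V$ such that, for every $x$,*
$$\mathbb Ef_V(x)=\sum_nG_n(x),\qquad\operatorname{Var}f_V(x)\le\frac{C_0}q\sum_nn^{3/2}\|G_n[x]\|^2,\qquad\mathbb E\|V\|^2\le C_0\sum_nn^{3/2}\|G_n\|^2.$$

*Proof.* Let $t=\langle x,y\rangle$. The probability that $\langle w,\bar x\rangle$ and $\langle w,\bar y\rangle$ are both positive is
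$$\kappa(x,y)=\frac14+\frac1{2\pi}\arcsin\frac{1+t}2=\sum_n\kappa_nt^n .$$
The Taylor coefficients of $\arcsin$ are nonnegative, and of order $m^{-3/2}$ at odd $m$. For $2n\le m\le2n+\sqrt n+1$ we have $\binom mn2^{-m}\ge1/(C\sqrt n)$. Summing over the odd $m$ in this range gives $\kappa_n\ge n^{-3/2}/C$ for all $n\ge1$.

The indicators are a feature map for $\kappa$. So there is a linear isometry $g\mapsto\check g$ from $\mathcal H_\kappa$ into $L^2(\mathbb S^d)$ with $g(y)=\mathbb E_w\,\check g(w)1[\langle w,\bar y\rangle>0]$. Apply it to each coordinate of $F(y)=\sum_nG_n(y,\dots,y,\cdot)\in\mathbb R^d$, and let $v_i=q^{-1/2}(\check F(w_i),0)$.

Now $f_V(x)$ is an average of $q$ independent terms with mean $\langle F(x),x\rangle=\sum_nG_n(x)$. By linearity and (2), each has second moment at most
$$\mathbb E_w\langle\check F(w),x\rangle^2=\|\langle F(\cdot),x\rangle\|_\kappa^2\le\sum_n\frac{\|G_n[x]\|^2}{\kappa_{n-1}}.$$
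This bounds the variance. Summing the same inequality over an orthonormal basis of vectors $x$ bounds $\mathbb E\|V\|^2$. $\square$

For the second kind of gates, the variance decays quadratically in the number of neurons per direction.

**Lemma 8.** *Let $p,K\ge1$ be integers, $s$ a power of two, and $U\subseteq\mathbb R^d$ a subspace of dimension at most $s$. There is a random list of at most $(2s)^pK$ gates, called a $(U,s,p,K)$-ladder, with the following property. For every $G\in U^{\otimes p}\otimes\mathbb R^d$ there is a random $V$ such that, for every $x$,*
$$\mathbb Ef_V(x)=G(x),\qquad\operatorname{Var}f_V(x)\le\frac{C_0^p\|G[x]\|^2}{s^pK^2},\qquad\mathbb E\|V\|^2\le\|G\|^2,\qquad\mathbb E\|\Psi(x)\|^2\le C_0^p.$$

*Proof.* **Directions.** Let $E$ be a $d\times s$ matrix such that $EE^\top$ is the projection $P$ onto $U$. Let $H_1,\dots,H_s\in\{\pm1\}^s$ be the columns of a Hadamard matrix, and let $D_1,\dots,D_p$ be independent diagonal matrices of uniform signs. Put $\xi_{l,i}=ED_lH_i$. For each $l$,
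$$\frac1s\sum_{i=1}^s\xi_{l,i}\xi_{l,i}^\top=P.\tag{3}$$
For a fixed $I=(i_1,\dots,i_p)\in[s]^p$, the vectors $D_lH_{i_l}$ are independent uniform sign vectors. For $z\in\{\pm1\}^p$ define
$$w_{I,z}=\sum_lz_l\xi_{l,i_l},\qquad v_{I,z}=z_1\cdots z_p\;G(\xi_{1,i_1},\dots,\xi_{p,i_p},\cdot)\in\mathbb R^d .$$
There are $m=(2s)^p$ pairs $(I,z)$.

Let $\phi(t)=2\max\{t,0\}^p/p!$. Pairing $z$ with $-z$ in the polarization identity gives
$$t_1\cdots t_p=2^{-p}\sum_zz_1\cdots z_p\,\phi\Big(\sum_lz_lt_l\Big).$$
Insert (3) into each of the first $p$ slots of $G$ and apply this identity. For every outcome of the signs,
$$G(x)=\frac1m\sum_{I,z}\langle v_{I,z},x\rangle\,\phi(\langle w_{I,z},x\rangle).\tag{4}$$

**Biases.** Let $\tau(u)=-\ln(1-u)$ and $\omega(\tau)=2\tau^{p-1}e^\tau/(p-1)!$, so that $\omega(\tau)\le2e^{2\tau}$. Then
$$\phi(t)=\int_0^1\omega(\tau(u))\,1[t>\tau(u)]\,du.$$
The integrand is nondecreasing until it drops to zero, so its total variation is at most $4e^{2t}$.

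For each $(I,z)$ draw an independent uniform $\theta\in(0,1)$, and let $\tau_j=\tau((j-1+\theta)/K)$ for $j\in[K]$. The Riemann sum $\hat\phi_{I,z}(t)=\frac1K\sum_j\omega(\tau_j)1[t>\tau_j]$ satisfies
$$\mathbb E_\theta\,\hat\phi_{I,z}(t)=\phi(t),\qquad|\hat\phi_{I,z}(t)-\phi(t)|\le4e^{2t}/K.\tag{5}$$

The ladder has one gate for each $(I,z,j)$, with hidden weights $(w_{I,z},-\tau_j)$ and $a=\omega(\tau_j)/\sqrt{mK}$. We discard the gates with $\tau_j>p\sqrt s$. They are never active, since $\|w_{I,z}\|\le p\sqrt s$. Give the gate $(I,z,j)$ the vector $(v_{I,z},0)/\sqrt{mK}$. Then $f_V$ is the right side of (4), with $\hat\phi_{I,z}$ in place of $\phi$.

**Moments.** Given the signs, $f_V(x)$ has mean $G(x)$ and is an average of $m$ independent terms. Fix $(I,z)$, and let $t=\langle w_{I,z},x\rangle$ and $X=\langle v_{I,z},x\rangle$. Then $t$ is a linear form in the signs with $\mathbb Et^2\le p$. Also, $X$ has degree $p$ in the signs and $\mathbb EX^2=\|G[x]\|^2$. By (5), Cauchy–Schwarz and Bonami's lemma,
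$$\operatorname{Var}f_V(x)\le\frac{16}{mK^2}\sqrt{\mathbb EX^4\;\mathbb Ee^{8t}}\le\frac{16\cdot3^pe^{16p}}{mK^2}\|G[x]\|^2 .$$
Finally, $\mathbb E\|V\|^2\le\mathbb E\|v_{I,z}\|^2=\|G\|^2$ and $\mathbb E\|\Psi(x)\|^2\le8\,\mathbb Ee^{4t}\le8e^{8p}$. $\square$

### 4.3 The initialization: upper bounds in Theorems 1 and 4

Both variance bounds depend on $x$ only through the last slot of the tensor. We can arrange for that slot to point in directions of small second moment.

**Lemma 9.** *Let $\{0\}=U_{-1}\subseteq U_0\subseteq\dots\subseteq U_J=\mathbb R^d$, and let $A$ be a tensor of order $n$. There are $G_j\in U_j^{\otimes(n-1)}\otimes U_{j-1}^\perp$, for $0\le j\le J$, with $A(x)=\sum_jG_j(x)$ and $\sum_j\|G_j\|^2\le n\|A\|^2$.*

*Proof.* Choose an orthonormal basis in which every vector lies in some $U_j\cap U_{j-1}^\perp$, and call this $j$ its level. Write $A=\sum_{j,l}A_{j,l}$, where $A_{j,l}$ keeps the entries whose indices have maximal level $j$, first attained in slot $l$. These tensors have disjoint supports.

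Swapping slots $l$ and $n$ of $A_{j,l}$ changes neither its norm nor its polynomial. Let $G_j$ be the sum over $l$ of the swapped tensors. It lies in the required space, and $\|G_j\|^2\le n\sum_l\|A_{j,l}\|^2$. $\square$

Fix a kernel $k$ and a cutoff $c\ge2$. Write
$$N_n=Nb_n,\qquad\beta_c=\sup_{n>c}n^{3/2}b_n,\qquad C_1=(16C_0)^3,$$
and assume $\beta_c<\infty$. For $2\le n\le c$, let $J_n$ be the largest $J\ge0$ with $2^J\le N_n^{1/n}/C_1$, or $0$ if there is none. In both cases
$$2^{-J_n}\le2C_1N_n^{-1/n}\qquad\text{and}\qquad2^{J_n}\le\sqrt N.\tag{6}$$

> **Algorithm 2: Choosing the gates**
>
> 1. Compute the second moment matrix $\hat\Sigma$ of $\lceil N\rceil$ unlabeled examples. Let $U_j$ be the span of its top $\min\{2^j,d\}$ eigenvectors, and let $U_{-1}=\{0\}$.
> 2. Take the constant gate, with $w=(0,\dots,0,1)$ and $a=1$.
> 3. Take $q_0=1+\big\lceil6C_0C_1\max\{\beta_cN,\ \max_{2\le n\le c}n^{5/2}N_n^{1-1/n}\}\big\rceil$ spherical gates.
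> 4. For each $2\le n\le c$ and $0\le j<J_n$, take an independent $(U_j,2^j,n-1,K_{n,j})$-ladder, where $K_{n,j}=\big\lceil(3nC_0^nN_n2^{-jn})^{1/2}\big\rceil$.

**Proposition 10.** *The list is $\Lambda$-admissible for some $\Lambda$ that does not depend on $\mathcal D$. Its size is at most*
$$C\Big(1+\sqrt{N_2}\log N+\sum_{n=2}^cn^{5/2}N_n^{1-1/n}+\beta_cN\Big),\tag{7}$$
*and $\mathbb E\|\Psi(x)\|^2\le C^c\log N$. For every $f\in\mathcal H_k^M$ there is a random $V$ with*
$$\mathbb E\|f-f_V\|_{2,\mathcal D}^2\le\epsilon^2,\qquad\mathbb E\|V\|^2\le C(c^{5/2}+\beta_c)M^2.$$

*Proof.* **Admissibility.** All weights are bounded in terms of the parameters. Given its direction, the bias of a ladder gate has density at most $K_{n,j}$. A spherical gate has $\Pr(|\langle w,\bar x\rangle|\le\delta)\le C\sqrt d\,\delta$, and the constant gate has $\langle w,\bar x\rangle=1$. A union bound gives admissibility.

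**Size.** For $j<J_n$ we have $2^{jn}\le N_n$, so rounding up at most doubles $K_{n,j}$. Since $\sqrt{3n}\le2^n$, the ladder $(n,j)$ has at most
$$(16C_0)^{n/2}\sqrt{N_n}\;2^{j(n/2-1)}$$
gates. For $n=2$ these sum to at most $C\sqrt{N_2}\log N$. For $n\ge3$ the sum over $j<J_n$ is geometric, and is at most
$$3(16C_0)^{n/2}\sqrt{N_n}\,\big(N_n^{1/n}/C_1\big)^{n/2-1}\le3N_n^{1-1/n}.$$
Adding $q_0+1$ gives (7). By Lemma 8, $\mathbb E\|\Psi(x)\|^2\le4+\sum_nJ_nC_0^{n-1}\le C^c\log N$.

**Second moments.** Let $Z=2+\sqrt N\|\hat\Sigma-\Sigma\|$, with the Frobenius norm. Since $\mathbb E\|\hat\Sigma-\Sigma\|^2\le1/N$, we have $\mathbb EZ\le3$. The $i$th eigenvalue of $\hat\Sigma$ is at most $1/i$. Hence, whenever $1\le2^j\le\sqrt N$,
$$v^\top\Sigma v\le2^{1-j}+\|\hat\Sigma-\Sigma\|\le Z\,2^{-j}\qquad\text{for all unit }v\perp U_{j-1}.\tag{8}$$

**Approximation.** Condition on the unlabeled sample. Write $f=\sum_nA_n$ with $\sum_n\|A_n\|^2/b_n\le M^2$. For $2\le n\le c$, apply Lemma 9 to the flag $U_0\subseteq\dots\subseteq U_{J_n-1}\subseteq\mathbb R^d$. This splits $A_n$ into $G_{n,0},\dots,G_{n,J_n}$. Assign the pieces as follows.

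- The constant gate represents $A_0+A_1$ exactly.
- The ladder $(n,j)$ estimates $G_{n,j}$, for $j<J_n$.
- The spherical gates estimate the sum of all $G_{n,J_n}$ and of all $A_n$ with $n>c$.

These estimators are unbiased and independent, so their variances add. We average the variances over $x$, using (1) and (8). By Lemma 8, a piece with $j<J_n$ contributes at most
$$\frac{C_0^{n-1}\,Z2^{-j}\|G_{n,j}\|^2}{2^{j(n-1)}K_{n,j}^2}\le\frac{Z\|G_{n,j}\|^2}{3nN_n}.$$
By Lemma 7 and (6), the piece with $j=J_n$ contributes at most
$$\frac{C_0n^{3/2}}{q_0}\cdot2C_1ZN_n^{-1/n}\|G_{n,J_n}\|^2\le\frac{Z\|G_{n,J_n}\|^2}{3nN_n}.$$
A degree $n>c$ contributes at most $C_0n^{3/2}\|A_n\|^2/q_0\le Z\|A_n\|^2/(3N_n)$. By Lemma 9 the total is at most
$$\frac Z3\sum_n\frac{\|A_n\|^2}{Nb_n}\le\frac Z3\,\epsilon^2,$$
and its expectation is at most $\epsilon^2$. The bound on $\mathbb E\|V\|^2$ follows by adding the norm bounds of Lemmas 7 and 8, and using Lemma 9 again. $\square$

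**The upper bound in Theorem 4.** Run Algorithm 2 with $b_n=1[n\le c]$ and accuracy $\epsilon/2$. Then $\beta_c=0$, and (7) gives the stated widths. For each $f\in\mathcal P_c^M$, Proposition 10 and the Lipschitz property give $\mathbb E\,\mathcal L_{\mathcal D}(f_V)\le\mathcal L_{\mathcal D}(f)+\epsilon/2$.

Apply Lemma 6 with $S^2=O(M^2)$, $F^2=O(\log N)$, $T=\lceil16S^2F^2/\epsilon^2\rceil$ and $\delta=\epsilon/4$. The algorithm does not depend on $f$, so we may take the infimum over $f$. $\square$

**The upper bound in Theorem 1.** By (1), Lemma 7 and the first part of Lemma 6, the constant gate and $O(1+NR^2/d)$ spherical gates suffice. For $c\ge3$, Proposition 10 and the first part of Lemma 6 give $O(N^{1-1/c})$. It remains to remove the logarithm for $c=2$. Here we let the directions depend on $f$.

Let $r=\lceil\sqrt N\rceil$, and let $U$ be the span of the top $\min\{r,d\}$ eigenvectors of $\Sigma$. Split the quadratic part of $f$ into $G_0+G_1$ by Lemma 9, with the flag $U\subseteq\mathbb R^d$. Since $\lambda_{r+1}\le1/r$, Lemmas 6 and 7 approximate $G_1$ and the affine part to within $\epsilon/2$ with $O(r)$ neurons.

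Write $G_0(x)=x^\top Qx$, where $Q$ is symmetric, has rank at most $r$, and $\|Q\|\le\sqrt2M$. Order its eigenvalues by decreasing absolute value. For each power of two $s\le r$, let $Q_s$ be the part of $Q$ that carries the eigenvalues numbered $s,\dots,2s-1$. Its operator norm is at most $\mu_s=\sqrt2M/\sqrt s$. Take $\xi_1,\dots,\xi_s$ as in (3) for the range of $Q_s$, and let $w_i^\pm=\xi_i\pm Q_s\xi_i/\mu_s$. Then
$$x^\top Q_sx=\frac{\mu_s}{4s}\sum_{i=1}^s\big(\langle w_i^+,x\rangle^2-\langle w_i^-,x\rangle^2\big).$$
Each $t=\langle w_i^\pm,x\rangle$ is a linear form in the signs with $\mathbb Et^2\le4$. With $\tau$ as in Lemma 8,
$$t^2=\int_0^12e^{\tau(u)}\big(\sigma(t-\tau(u))+\sigma(-t-\tau(u))\big)\,du,$$
and the integrand is $2e^{2|t|}$-Lipschitz in $u$.

Sample one point independently from each of $K_s$ equal subintervals of $[0,1]$. This estimates $t^2$ without bias, using $2K_s$ neurons, with variance at most $4e^{4|t|}/K_s^3$. Do so independently for all the squares, with $K_s=\lceil L(r/s)^{5/6}\rceil$. For every $x$, the mean squared error is at most
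$$C\sum_s\frac{M^2}{s^2K_s^3}\le\frac{CM^2}{L^3r^2}\sum_s\Big(\frac sr\Big)^{1/2}\le\frac{\epsilon^2}4,$$
if $L$ is a large constant. The number of neurons is $4\sum_ssK_s=O(r)$. $\square$

### 4.4 The spectrum: Theorem 2 and the lower bound in Theorem 1

**The upper bound in Theorem 2.** For each $n\le c$ there is a point $b$ with $\sigma^{(n)}(b)\ne0$. The normalized $n$th finite difference of $\rho\mapsto\sigma(b+\rho t)$ at $0$ converges to $\sigma^{(n)}(b)t^n$, uniformly on bounded sets. By polarization, a product of $n$ linear forms is therefore a uniform limit of networks with $O(1)$ neurons. So it suffices to count products.

Let $U$ be the span of the top $r_*$ eigenvectors of $\Sigma$. Split each $A_n$ with $2\le n\le c$ into $G_0+G_1$ by Lemma 9, with the flag $U\subseteq\mathbb R^d$. Expanding the first $n-1$ slots in a basis of $U$ writes $G_0(x)$ as a sum of $r_*^{n-1}$ products.

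For independent uniform $\xi_l\in\{\pm1\}^d$, the product
$$G_1(\xi_1,\dots,\xi_{n-1},x)\prod_{l<n}\langle\xi_l,x\rangle$$
has mean $G_1(x)$. By Bonami's lemma its second moment is at most $9^{n-1}\|G_1[x]\|^2$. By (1), an average of $O(1+N\lambda_{r_*+1})$ such products achieves error $\epsilon/(2c)$. Finally, $N\lambda_{r_*+1}<(r_*+1)^{c-1}$ by the definition of $r_*$. $\square$

A *ridge function* is a function $\phi(\langle w,x\rangle)$ with $\phi$ continuous. In the lower bounds we use the following case of Hoeffding's inequality:

> $(*)$ A uniform $y\in\{\pm1\}^m$ agrees with a fixed vector in at least $3m/4$ coordinates with probability at most $e^{-m/8}$.

**Lemma 11.** *Let $r\ge c$ and $m=\binom rc$. There is a tensor $A$ of order $c$ on $\mathbb R^r$, with $\|A\|^2=1/c!$, that has the following property. Every sum $h$ of $q\le\frac m{100c(r+1)}$ ridge functions satisfies $\mathbb E(A(x)-h(x))^2\ge\frac14(3r)^{-c}$, where $x$ is uniform on $\mathbb S^{r-1}$.*

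*Proof.* The $m$ multilinear monomials $x^S$ of degree $c$ are harmonic and orthogonal. Each has squared norm
$$\nu=\frac1{r(r+2)\cdots(r+2c-2)}\ge(3r)^{-c}.$$
By the Funk–Hecke formula, $\hat h_S:=\mathbb E\,h(x)x^S=\sum_{j\le q}\gamma_jw_j^S$, where the $w_j$ are the unit directions of the ridge functions and $\gamma_j$ does not depend on $S$.

Thus the $\hat h_S$ are $m$ polynomials of degree $c+1$ in $q(r+1)\le m/(100c)$ variables. By Warren's theorem, the number of their sign vectors is at most
$$\big(800e\,c(c+1)\big)^{m/(100c)}<e^{m/8}.$$
By $(*)$, there is $y\in\{\pm1\}^m$ such that every $h$ has $y_S\hat h_S\le0$ for at least $m/4$ sets $S$. Let $A$ be the symmetric tensor of $m^{-1/2}\sum_Sy_Sx^S$. Bessel's inequality gives
$$\mathbb E(A(x)-h(x))^2\ge\nu\sum_S\Big(\frac{y_S}{\sqrt m}-\frac{\hat h_S}\nu\Big)^2\ge\frac\nu4.\qquad\square$$

**The lower bound in Theorem 2.** Widths are at least $1$, so we may assume that $r=\lfloor r_*/40\rfloor$ is at least $c$. Let $P$ be the projection onto the top $r$ eigenvectors of $\Sigma$. Let $\mathcal D$ put mass $r\lambda_r$ uniformly on the unit sphere of their span. This contributes $\lambda_rP$ to the second moment. The remainder $\Sigma-\lambda_rP$ is positive semidefinite with trace $1-r\lambda_r$, and we realize it by point masses on eigenvectors.

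Embed the tensor of Lemma 11 in this span, and let $f=MA$. Its coefficient norm is at most $M\sqrt{c!}\,\|A\|=M$. Every network of the size allowed in Lemma 11 satisfies
$$\frac{\|f-h\|^2_{2,\mathcal D}}{\epsilon^2}\ge\frac{rN\lambda_r}{4(3r)^c}\ge\frac{r\,r_*^{c-1}}{4(3r)^c}\ge\frac{40^{c-1}}{4\cdot3^c}>1 .$$
Hence the width exceeds $\binom rc/(100c(r+1))=\Omega(r_*^{c-1})$. $\square$

**The lower bound in Theorem 1.** Let $\rho=R^2/d$ and $r=\lfloor(q_*-1)^{1/(c-1)}\rfloor$. We may assume $r\ge1$, and we have $r\le N^{1/c}\le d$.

Let $\Sigma$ have $r$ eigenvalues equal to $\min\{\rho,1/r\}$, with the rest of its trace spread evenly over the other coordinates. Since $\rho\ge1/d$, we have $\lambda_1\le\rho$. Also $N\lambda_r\ge r^{c-1}$, so $r_*\ge r$. Now apply the lower bound of Theorem 2. $\square$

### 4.5 The absolute loss: the lower bound in Theorem 4, and Theorem 5

Lower bounds for Lipschitz losses require the $L^1$ norm. We use the interpolating polynomials from the memorization proof of [7].

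**Lemma 12.** *Let $n\ge2$ and $N'>0$. There are a dimension and a distribution $\mathcal D$ with the following property. If every tensor $A$ of order $n$ with $\|A\|^2\le N'\epsilon^2$ is within $\epsilon$ in $L^1(\mathcal D)$ of a ReLU network with $q\ge1$ neurons, then*
$$q\ge\frac{(N')^{1-1/n}}{Cn\log(2+N')}.$$

*Proof.* We may assume that $m=\lfloor N'/50\rfloor$ is at least $12$. Let $r=\lceil n(1000m)^{1/n}\rceil$. Independent uniform points $x,x'\in\{\pm r^{-1/2}\}^r$ satisfy
$$\mathbb E\langle x,x'\rangle^{2n}\le\frac{(2n-1)!!}{r^n}\le\Big(\frac nr\Big)^n\le\frac1{1000m}.$$
So there are points $x_1,\dots,x_m$ whose matrix $K=(\langle x_i,x_j\rangle^n)_{ij}$ has $\|K-I\|^2\le m/1000$. Let $\mathcal D$ be uniform on these points.

By Markov's inequality, at least half of all $y\in\{\pm1\}^m$ have $\|Ky-y\|^2\le m/500$, and hence $\|Ky-y\|_1\le m/20$. For such $y$, let $A=5\epsilon\sum_iy_ix_i^{\otimes n}$. Then $\|A\|^2=25\epsilon^2y^\top Ky\le N'\epsilon^2$. A network with $\|h-A\|_{1,\mathcal D}\le\epsilon$ satisfies
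$$\frac1m\sum_i\Big|\frac{h(x_i)}{5\epsilon}-y_i\Big|\le\frac15+\frac1{20}=\frac14 .$$
So its signs agree with $y$ on at least $3m/4$ points. By $(*)$, networks with $q$ neurons realize at least $\frac12e^{m/8}\ge e^{m/16}$ sign vectors.

On the other hand, Warren's theorem allows at most $(8em)^{q(r+1)}$ activation patterns. Given a pattern, the outputs are quadratic in the $q(r+2)$ weights. So there are at most $(16em)^{2q(r+2)}$ sign vectors in all. It follows that $q\ge m/(Cr\log m)$, and $r\le Cnm^{1/n}$. $\square$

**The lower bound in Theorem 4.** Take $n=c$ and $N'=N/c!$. All the tensors in Lemma 12 then define members of $\mathcal P_c^M$. With labels $A(x)$ and the absolute loss, the class has zero loss. So the algorithm must be able to return a network within $\epsilon$ of $A$ in $L^1(\mathcal D)$. $\square$

**Proof of Theorem 5.** We may assume that $N$ is large. Let
$$m=\Big\lceil\frac{\ln N}{\ln\ln N}\Big\rceil,\qquad c=2m,\qquad W'=1+\max_{2\le n\le c}N_n^{1-1/n}.$$
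For $m<n\le c$ we have $N_n^{1/n}\le N^{1/m}\le\ln N$, so $N_n\le W'\ln N$. By regularity,
$$\beta_cN\le\Gamma c^{3/2}\max_{m<n\le c}N_n=\tilde O(W').$$
For $n>c$ we have $N_n^{1-1/n}\le1+\beta_cN$. Hence $W'\le W_k(N)=\tilde O(W')$.

Apply Proposition 10 with this cutoff and accuracy $\epsilon/2$. The size (7) is $\tilde O(W')$. The two parts of Lemma 6 give the upper bounds for approximation and for SGD, as in Section 4.3. Regularity implies $\sup_nn^{3/2}b_n<\infty$, so the number of steps is $O(C^cN\log N)=N^{1+o(1)}$.

For the lower bounds, apply Lemma 12 with $N'=N_n$, for the $n\le c$ that attains $W'$. By (2), all its tensors define members of $\mathcal H_k^M$. So $\tilde\Omega(W')$ neurons are needed in $L^1$, and therefore also in $L^2$. $\square$

### 4.6 Networks without biases: proof of Theorem 3

Adding neurons can only help, so we may assume that $q$ exceeds a large constant. Let $u$ be uniform on $[0,1]$, and let $z$ be independent of it and uniform on $\mathbb S^{d-2}$. Define
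$$x=t(u)\,(1,e^uz),\qquad t(u)=(1+e^{2u})^{-1/2}.$$
Then $\|x\|=1$. On $[0,1]$ we have $t\ge1/3$ and $-t'=t(1-t^2)\ge1/4$.

Fix a network $h$ with $q$ neurons and zero biases. Let $P$ be the projection onto a $q$-dimensional subspace of $\mathbb R^{d-1}$ that contains coordinates $2,\dots,d$ of every hidden weight vector. Write $Pz=e^\zeta v$ with $\|v\|=1$. The variables $u,\zeta,v$ are independent.

Condition on $v$, and let $H(a)=h(1,e^av)$. Since $h$ is positively homogeneous, $h(x)=t(u)H(u+\zeta)$. So the conditional $L^1$ error is at least $\frac13\mathbb E\,\mathcal E(\zeta)$, where
$$\mathcal E(\zeta)=\int_0^1|H(u+\zeta)-t(u)|\,du.$$
If $\delta=|\zeta-\zeta'|\le1/2$, a change of variable and the triangle inequality give
$$\mathcal E(\zeta)+\mathcal E(\zeta')\ge\int_0^{1/2}|t(u)-t(u+\delta)|\,du\ge\frac\delta8 .$$

Let $\zeta'$ be an independent copy of $\zeta$. Their law does not depend on $h$. As $d\to\infty$, the difference $\zeta-\zeta'$ converges in law to half the logarithm of a ratio of independent $\chi^2_q$ variables. Multiplied by $\sqrt q$, the latter converges to a standard Gaussian as $q\to\infty$. So for large $q$, and then large $d$,
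$$\Pr\big(q^{-1/2}\le|\zeta-\zeta'|\le1/2\big)\ge\tfrac14 .$$
Hence $\mathbb E\,\mathcal E(\zeta)\ge1/(64\sqrt q)$ for every $v$. $\square$
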